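# Information Source Finding in Sparse Random Networks: Querying against Colluding Liars

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to find the source of a diffusion by asking people whether they are the source and who informed them, when the untruthful respondents act together. An adversary who knows the whole diffusion may recruit any $k$ nodes, even while they are being queried, and dictate their answers and reported infection status. The diffusion follows the SI model with exponential delays and reaches $N\to\infty$ nodes of a known sparse random graph. The degree distribution is supercritical and has a bounded moment of order greater than two. For every $\delta>0$ we give a polynomial-time algorithm that tolerates $k\le\varepsilon N$ liars, asks $O(k\log(N/k))$ queries, and returns a list of constant size containing the source with probability at least $1-\delta$. The constants, including $\varepsilon>0$, depend on $\delta$ and the degrees but not on $N$. Thus the source can be shortlisted even if the first $\varepsilon N$ infected nodes all lie. When the diffusion has filled its component, more than $k$ queries are necessary. On random $d$-regular graphs with $d\ge3$ and $1\ll k\ll N$, we determine the limiting optimal detection probability for every fixed list size. It equals that of rumor centrality with an uncorrupted snapshot of the infinite $d$-regular tree.

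## I. Introduction

Rumors, malware and infections spread along the edges of a network, and one often wants to know where they started. Choi, Moon, Woo, Son, Shin and Yi [1] proposed to find out by asking. In their *identity with direction* (id/dir) query, a respondent says whether it is the source and, if not, names the neighbor that informed it. They study the required number of queries on infinite regular trees, when each answer is independently false with a fixed probability. Networks with cycles are treated there by simulation.

Independent errors disappear when a question is repeated. The author of a harmful rumor, however, will tell the same lie every time, and so will its associates. They may include everybody who took part in the early stage of the diffusion. No honest respondent then has any knowledge of that stage, and it is unclear whether any budget can help.

We show that on sparse random networks the source cannot be hidden in this way. The late part of the transmission tree acts as an error-correcting code for the early part. The contributions are as follows. They concern the SI model on supercritical random graphs with a bounded degree moment of order above two, with $N$ infected nodes and $k$ colluding liars.

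**(a)** We give an efficient algorithm that finds a constant-size list containing the source with probability $1-\delta$, for all $k$ up to a small constant fraction $\varepsilon(\delta)$ of $N$. The result holds for every diverging outbreak size, including a completed outbreak, whose snapshot carries no information. It depends on the network: on a fully infected balanced tree or complete graph, $O(\log N)$ liars hide the source.

**(b)** We show that a budget of $O(k\log(N/k))$ is sufficient, and that for a completed outbreak a budget above $k$ is necessary. When $k$ is a small constant fraction of a completed outbreak, the two bounds have the same order and the adaptivity gap is bounded.

**(c)** On random regular graphs we find the exact limit of the optimal detection probability throughout the range $1\ll k\ll N$. A coalition that grows arbitrarily slowly reduces the querier to the value found by Shah and Zaman [2], [3], which is $1/4$ for a single guess at degree three. No coalition of size $o(N)$ reduces it further.

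Section II discusses related work and Section III gives the model. Section IV presents the budgets and Section V the exact detection probability. Section VI contains the proofs, and Section VII concludes.

## II. Related Work

***(1) Estimation from a snapshot.*** Shah and Zaman [2], [3] introduced rumor centrality and computed its detection probability on regular trees. Lists of bounded size were obtained for growing trees by Bubeck, Devroye and Lugosi [4], and for diffusions on regular trees by Khim and Loh [5]. Addario-Berry et al. [6] sharpened their size. Zhu and Ying [7] gave positive and negative results for independent cascades on Erdős–Rényi graphs. Devroye, Lugosi and Maitra [8] recently proved that bounded lists survive the addition of random edges to a uniform attachment tree. The noise in that work is independent of the tree.

***(2) Querying with untruthful answers.*** The closest work is [1], whose queries we use. Lecomte, Ódor and Thiran [9] study queries for infection times on a path. In binary search on graphs [10], [11], answers follow a known metric, and errors are independent or are charged per answer. Liars who never change their advice appear in [12], [13], but there the searcher recognizes the target on reaching it. Here the transmission tree is unknown, a liar may lie any number of times, and the source may deny its role. We know of no earlier bounded-list guarantee against an adversarial constant fraction of respondents.

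***(3) Techniques.*** We use the exploration of random graphs as analyzed by Janson and Luczak [14], and a standard first-moment bound on small subgraphs. The description of an ancestral line by independent indicators is used by Bhamidi, van der Hofstad and Hooghiemstra [15]. The stability of subtree proportions is familiar from competing infections [16]. Gathering mass along trees in stages resembles buy-at-bulk algorithms [17], and clustering at growing scales resembles the decoder of Bravyi and Haah [18]. The new step is Lemma 2 and its use to continue tracing without asking anybody.

## III. Model and Goal

### A. Network and Diffusion Model

The network $G$ is a uniformly random simple graph on $n$ nodes with prescribed degrees $d_v$. As $n\to\infty$ we assume:

- **(A1)** The empirical degree distribution converges to a law $\pi$ with $\sum_j j(j-2)\pi_j>0$.
- **(A2)** $\sum_v d_v^{2+\zeta}=O(n)$ for some $\zeta\in(0,1]$.

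This covers random $d$-regular graphs with $d\ge3$ and supercritical power laws with exponent above three. By conditioning on the degrees, it also covers Erdős–Rényi graphs with constant mean degree above one. With high probability (w.h.p.) the largest component has $(\gamma+o(1))n$ nodes for a constant $\gamma>0$ [14, Theorem 2.3 and Remark 2.7]. We write $B(v,r)$ for the ball of radius $r$ around $v$ in $G$. Logarithms are natural unless a base is shown.

The source $v_1$ is uniform in the largest component. The information spreads by the SI model: each edge transmits after an independent exponential delay of rate one. Let $v_1,v_2,\dots$ be the nodes in order of infection, and let $V_a=\{v_i:i\le a\}$ for real $a$. The *parent* of a node is the neighbor that infected it. The parent pointers form the *transmission tree* $\tau$. Each node counts as its own ancestor and descendant.

The diffusion stops after $N$ infections, or earlier if the component is exhausted, where $N=N(n)\to\infty$ and $N\le\gamma n$. We also allow a *completed outbreak*, which infects the whole component, and then put $N=\lfloor\gamma n\rfloor$. In both cases $(1+o(1))N$ nodes are infected w.h.p.

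### B. Querying Model

The querier knows $G$, $N$ and $k$, and receives a reported snapshot of the infected set. It then asks at most $K$ id/dir queries adaptively. An honest respondent says that it is the source, names its parent, or says that it was not infected.

An adversary knows $G$, the diffusion and the querier's algorithm, and sees the querier's random choices as they are made. It recruits a *coalition* of at most $k$ nodes. A node may be recruited at any time, including the moment it is queried. Members answer arbitrarily. Members recruited before the snapshot is delivered may also falsify their own status in it.

### C. Goal

The querier outputs a list of $L$ nodes. Its *detection probability* is the infimum, over adversaries, of the probability that the list contains $v_1$. The probability is over the graph, the diffusion and all random choices. We ask:

**Q1.** *How large a coalition can be tolerated with $L$ independent of $N$, and what budget is needed?*

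**Q2.** *What is the best detection probability for a given $L$?*

## IV. Necessary and Sufficient Budgets

### A. Challenges

By reversing one transmission chain, a coalition produces fully consistent answers that all lead to another node. By recruiting $V_k$, it removes every witness of the first $k$ infections. On some networks a very small coalition is enough to defeat any querier.

**Proposition 1.** *Suppose that a diffusion from a uniform source has infected an entire $n$-node graph. In each of the following cases the detection probability is at most $L/n+o(1)$, whatever the budget:*

1. *the graph is a tree and $k$ exceeds its diameter;*
2. *the graph is complete and $k\ge3\log n$.*

The first case includes balls in the $d$-regular tree, $d\ge3$, with $k=O(\log n)$. Looking locally like a tree is therefore not sufficient for a positive result.

### B. Necessary Budget

**Theorem 1.** *Assume (A1) and (A2), a completed outbreak and a fixed $L$. If $K\le k$, the detection probability is $o(1)$. If $G$ is $d$-regular, it is at most $L(d+1)^K/n+o(1)$ even without liars.*

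Some restriction on the outbreak is needed here. When $N/n$ is small, the corrupted snapshot alone is enough; see the remark at the end of Section VI-B.

### C. Sufficient Budget

The algorithm places $m$ tokens on infected nodes and tries to move them toward the source. Tokens move only by the following operation on a rooted forest $F$.

> **Push$(F,M)$.** Visit the nodes of $F$, children before parents. The tokens on a node at its turn form a *pile*. The pile is *heavy* if it has at least $M$ tokens and *light* otherwise. A light pile on a non-root moves to the parent. All other tokens stay.

One call creates at most $m/M$ heavy piles, and fewer than $M$ tokens leave any given node. The constants $c_0,\kappa,\theta,M_0,C_1$ below are fixed in Section VI.

> **Algorithm 1 (Trace and Contract)**
>
> **Step 1 (placement).** Put $m=C_1k$ tokens on independent uniform nodes of the reported snapshot.
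>
> **Step 2 (tracing).** From the node of each token, follow the answers for up to $h=\lceil(\kappa+1)\log_2(N/m)\rceil$ steps. Ask nobody twice. Delete one pointer from each cycle of recorded pointers to obtain a rooted forest $F_0$. Run Push$(F_0,M_0)$.
>
> **Step 3 (contraction).** Set $a=m$. For the current $a$, write $\omega=(n/a)^\theta$ and $r=\lfloor c_0\log(n/a)\rfloor$. While $a\ge\omega^4$, do the following.
>
> - Unmark all tokens. While some ball of radius $r$ holds at least $m\omega^3/a$ unmarked tokens, call its center a *hub* and mark those tokens.
> - Let $F'$ be a breadth-first forest in $G$, grown from all hubs at once and cut at depth $r$. Run Push$(F',m\omega^2/a)$.
> - Replace $a$ by $a/\omega$.
>
> **Step 4 (output).** Let $R=\lfloor c_0\log n\rfloor$. Find $z$ such that $B(z,R)$ holds more than $m/2$ tokens, and let $H$ be the graph induced by $B(z,3R)$. If there is no such $z$, or $H$ is not a tree, output any list. Otherwise define a score $\varphi$ on $H$, up to a constant factor, by requiring for each edge $uu'$ that
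> $$\frac{\varphi(u)}{\varphi(u')}=\frac{1+\#\{\text{tokens in }H\text{ on the side of }u\}}{1+\#\{\text{tokens in }H\text{ on the side of }u'\}}.$$
> Output the $L$ nodes of $G$ nearest to a maximizer of $\varphi$.

***Rationale:*** Step 2 brings most tokens into $V_m$, and each liar can misdirect fewer than $M_0$ of them. No question is asked afterwards. In Step 3 the querier builds a forest of its own. In a sparse random graph, two shallow forests with few roots must have the same pointers at almost all of their common nodes, since otherwise their union would be too dense. The querier's forest therefore moves most tokens along the true tree, from $V_a$ into $V_{a/\omega}$. The losses over all rounds form a rapidly converging series.

**Theorem 2.** *Assume (A1) and (A2). For every $0<\delta<1$ there are constants $\varepsilon>0$, $C$ and $L$, depending only on $\delta$ and the parameters in these assumptions, such that the following holds for all large $n$. For $1\le k\le\varepsilon N$, Algorithm 1 runs in polynomial time, asks at most*
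$$K=Ck\log(N/k)$$
*queries, and has detection probability at least $1-\delta$.*

For completed outbreaks this budget is within a factor $O(\log(N/k))$ of the necessary one. It has the optimal order when $k=\Theta(N)$, and on regular graphs also when $k=O(1)$. The tolerated coalition has the optimal order too, since the adversary wins if it can recruit everybody.

The independent errors of [1] can be added at little cost.

**Corollary 1.** *Suppose that each infected non-member other than the source answers repeated queries independently. Suppose that it names its parent with a probability exceeding that of each other neighbor by at least a constant $\sigma>0$. Then Theorem 2 holds with budget $O(k\log(N/k)\log\log(N/k))$, where the constant also depends on $\sigma$.*

At degree $d$, the truthfulness probabilities $p>1/2$ and $q>1/d$ of [1] give $\sigma=p(dq-1)/(d-1)$.

### D. Adaptivity Gap

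Consider a completed outbreak, with $\delta$, $L$ and $k$ as in Theorem 2. Let $K_{ad}$ and $K_{na}$ be the least adaptive and non-adaptive budgets that reach detection probability $1-\delta$. A querier who asks everybody at once can simulate Algorithm 1. Theorems 1 and 2 therefore give
$$k<K_{ad}\le K_{na}\le n$$
for large $n$. The adaptivity gap $K_{na}/K_{ad}$ is thus at most $n/k$, which is bounded when the coalition is a constant fraction of the network.

## V. Exact Detection Probability on Regular Graphs

We first recall the benchmark. Run the diffusion on the infinite $d$-regular tree, $d\ge3$. For $u\ne v_1$, the fraction of infected nodes that descend from $u$ converges almost surely to a limit $x_u\in(0,1)$. Put $x_{v_1}=1$. Along any path from $v_1$, the ratios of successive values $x_u$ are independent Beta variables. These are standard Pólya urn facts; see [3], [5].

The rumor centrality of a node is the number of possible infection orders starting from it [2]. The ratio of the centrality of $w$ to that of $v_1$ converges to
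$$\Psi(w)=\prod_{u}\frac{x_u}{1-x_u},$$
where $u$ ranges over the ancestors of $w$ other than $v_1$. Define
$$P_d(L)=\mathbb P\big[\text{fewer than }L\text{ nodes }w\ne v_1\text{ have }\Psi(w)\ge1\big].$$
This is the limiting probability that the source is among the $L$ most central nodes. In particular $P_3(1)=1/4$, and $P_d(1)\to1-\log2\approx0.31$ as $d\to\infty$ [3].

**Theorem 3.** *Let $G$ be a random $d$-regular graph, with $d\ge3$ and $L\ge1$ fixed.*

**(a)** *If $k\to\infty$, every querier has detection probability at most $P_d(L)+o(1)$, whatever its budget.*

**(b)** *Modify Step 4 to output the $L$ nodes with the largest $\varphi$. For every $\delta>0$ there are $\varepsilon>0$ and $C$ such that, for $1\le k\le\varepsilon N$ and large $n$, the algorithm asks at most $Ck\log(N/k)$ queries and has detection probability at least $P_d(L)-\delta$.*

*Hence, if $k\to\infty$ and $k=o(N)$, the optimal detection probability with an unrestricted budget converges to $P_d(L)$.*

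Part (a) also explains why the goal must be a list. Against colluding liars, no budget brings the success probability of a single guess close to one.

## VI. Proofs

### A. Proofs of Proposition 1 and Theorem 1

*Proposition 1.* On a tree, fix a node $o$. The adversary recruits the path from $v_1$ to $o$ and reverses it, and $o$ claims to be the source. The answers then do not depend on $v_1$.

On the complete graph, the adversary picks a uniform node $w$ and reports $\tau$ with the labels $v_1$ and $w$ exchanged. Given $v_1$ and $w$, this tree has the law of a transmission tree started at $w$. It is therefore independent of $v_1$. Only $v_1$, $w$ and their children have to lie. The number of children of $v_1$ is a sum of independent Bernoulli variables with means $1/i$, $i<n$, so it is at most $2\log n$ w.h.p. The node $w$ has fewer than one child on average. Hence $3\log n$ members suffice w.h.p. ∎

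*Theorem 1.* If $K\le k$, the adversary recruits every infected respondent and has it claim to be the source. The querier's view then depends only on $G$ and its own random choices. Given these, $v_1$ is uniform on a component with $\Theta(n)$ nodes w.h.p.

In the regular case, $G$ is connected w.h.p. Given $G$ and the querier's random choices, there are at most $(d+1)^K$ sequences of answers. At most $L(d+1)^K$ nodes can therefore ever be listed. ∎

### B. Proof of Theorem 2

Let $\ell=\sum_vd_v=\Theta(n)$. Let $\mathbb P^*$ be the *configuration model*, in which the $\ell$ half-edges are matched uniformly at random and the source is uniform on all nodes. Conditioned on being simple, this graph has the law of $G$. The probability of being simple is bounded away from zero [14, (2.12)]. So there is a constant $C_0$ such that
$$\mathbb P\le C_0\,\mathbb P^*\quad\text{on the event that the largest component has at least }\gamma n/2\text{ nodes}.\tag{1}$$
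That event holds w.h.p.

#### 1) The network

**Lemma 1.** *There are positive constants $A$, $\alpha<1$ and $c_0\le1/(6A)$ such that w.h.p.:*

1. *every subgraph of $G$ with $1\le u\le\alpha n$ nodes has fewer than $u+Au/\log(n/u)$ edges;*
2. *$B(v_1,5c_0\log n)$ induces a tree.*

*Moreover, $|B(v_1,j)|$ is bounded in probability for each fixed $j$.*

*Proof.* By (1) we may work under $\mathbb P^*$. Put $\alpha=e^{-A}$. The function $u/\log(n/u)$ is increasing. So a minimal subgraph violating part 1 has minimum degree at least two and exactly $u+t$ edges, where $t=\lceil Au/\log(n/u)\rceil$ satisfies $1\le t\le u$.

To count such subgraphs, choose the node set $U$, two half-edges at each node, and $2t$ further half-edges of $U$. Write $b_1,b_2,\dots$ for constants independent of $A$. The first two choices can be made in at most
$$\Big(\sum_vd_v^2\Big)^u\Big/u!\le(b_1n/u)^u$$
ways. By Hölder's inequality and (A2), $U$ has at most $b_2u(n/u)^{1/(2+\zeta)}$ half-edges. Since $u^{2t}/(2t)!\le e^u$, the third choice can be made in at most $b_3^u(n/u)^{2t/(2+\zeta)}$ ways. The chosen half-edges are matched among themselves with probability at most $(4u/\ell)^{u+t}$.

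With $\chi=\zeta/(4+2\zeta)$, the expected count is therefore at most
$$b_4^u(u/n)^{2\chi t}\le\big(b_4e^{-\chi A}\big)^u(u/n)^{\chi}.$$
For large $A$, the sum over $u$ is $o(1)$.

For the remaining claims, explore breadth-first from $v_1$, and stop once more than $n^{1/4}$ half-edges have been discovered. Until then each pairing discovers on average at most $\nu=2\sum_vd_v^2/\ell=O(1)$ new half-edges. The expected number discovered within distance $j$ is thus $O(\nu^j)$. Markov's inequality gives the last claim. For small $c_0$, it also shows that w.h.p. all half-edges of $B(v_1,5c_0\log n)$ are paired before the stop. The probability that one of these pairings joins two discovered half-edges is $O(n^{-1/2})$. ∎

The next lemma is deterministic. It therefore applies to forests that the adversary has influenced.

**Lemma 2 (shallow forests agree).** *Suppose that part 1 of Lemma 1 holds. Let $F$ and $F'$ be rooted forests in $G$ of height at most $r$, with $t\ge1$ trees in total. Suppose that, for some $a$,*
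$$6tr\le a\le\alpha n\qquad\text{and}\qquad1\le r\le c_0\log(n/a).$$
*Then all but at most $4tr$ of their common nodes are non-roots in both forests and have the same parent in both.*

*Proof.* Let $F\cap F'$ be the forest of common nodes and common undirected edges. We claim that it has fewer than $2t$ components.

Suppose not, and choose one node from each of $2t$ components. Let $F_1$ be the union of their paths to the roots in $F$, and define $F_1'$ in the same way in $F'$. These two forests have at most $t$ components in total, while $F_1\cap F_1'$ has at least $2t$.

In a forest, the number of nodes minus the number of edges is the number of components. By inclusion–exclusion, if $F_1\cup F_1'$ has $u$ nodes, then it has at least $u+t$ edges. But $u\le2t(2r+1)\le6tr\le a$, so
$$\frac{Au}{\log(n/u)}\le\frac{6Atr}{\log(n/a)}\le t.$$
This contradicts Lemma 1 and proves the claim.

Now take a component of $F\cap F'$. It has a unique highest node $w$ in $F$ and a unique highest node $w'$ in $F'$. At its other nodes, the pointers of $F$ lead toward $w$ within the component, and those of $F'$ lead toward $w'$. The two pointers therefore agree at every node off the path from $w$ to $w'$. Since $w$ is an $F$-ancestor of $w'$, this path has at most $r+1\le2r$ nodes. ∎

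#### 2) The transmission tree

Fix $0<\eta<1/16$, and put $N'=\lfloor(1-\eta)N\rfloor$ and $\beta=\zeta/(1+\zeta)$. Draw $m\le N'$ indices uniformly from $\{1,\dots,N'\}$, independently of each other, of the graph and of the diffusion. Call the corresponding nodes $v_i$ the *origins*, counted with multiplicity. Define:

- $\mathrm{Slow}(b,a,r)$ is the number of origins with more than $r$ ancestors in $V_a\setminus V_b$.
- $\mathrm{Load}(a,y)$ is the largest number of origins that descend from a set of at most $y$ nodes outside $V_a$.

Neither quantity depends on the adversary. Below, $\mathbb E[X;\mathcal E]$ means $\mathbb E[X\mathbf 1_{\mathcal E}]$.

**Lemma 3.** *There are constants $\kappa$ and $C$, depending on $\eta$, and an event $\mathcal E$ with $\mathbb P[\mathcal E]\ge1-\eta-o(1)$, such that for all $1\le b\le a$, all integers $r\ge0$ and all $y>0$,*
$$\mathbb E[\mathrm{Slow}(b,a,r);\mathcal E]\le Cm\,(a/b)^\kappa\,2^{-r},\tag{2}$$
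$$\mathbb E[\mathrm{Load}(a,y);\mathcal E]\le Cm\big((y/m)^\beta+(y/a)^\beta\big).\tag{3}$$

*Proof.* Under $\mathbb P^*$, we generate the graph and the diffusion together. Call a half-edge *active* if it is unpaired and belongs to an infected node. At each step, pick a uniform active half-edge and reveal its partner. If the partner belongs to an uninfected node, that node is infected through this edge. Otherwise both half-edges are discarded. Each infection then uses a uniform boundary edge, as in the SI model. Let this process run until the component is exhausted.

Let $D_i$ be the degree of $v_i$, and let $S_i$ be the number of active half-edges just after $v_i$ is infected. Let $\mathcal E^*$ be the event that more than $N'$ nodes are reached and
$$S_i\ge i/\Lambda,\qquad\sum_{j\le i}D_j^{1+\zeta}\le\Lambda i\qquad\text{for all }i\le N'.\tag{4}$$

*The event is likely.* We show that, for a large constant $\Lambda$, the probability of reaching more than $N'$ nodes while violating (4) is at most $\eta/C_0+o(1)$. Let $\mu$ be the mean of $\pi$, and let $c>0$ be small.

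We start with the degree sums. Any $cn$ nodes carry at most $\ell/2$ half-edges, by (A2). For $2\le i\le cn$, the conditional probability that $D_i\ge j$ is therefore at most $2\ell^{-1}\sum_{v:d_v\ge j}d_v$. So these variables $D_i^{1+\zeta}$ can be coupled below i.i.d. variables of bounded mean. The mean of $D_1^{1+\zeta}$ is bounded too. By the maximal inequality for averages of i.i.d. nonnegative variables, the second part of (4) fails for some $i\le cn$ with probability $O(1/\Lambda)$. For $i>cn$ it follows directly from (A2).

Next consider the number of active half-edges during the first $cn$ steps. A step changes it by $j-2$ if a node of degree $j$ is infected, and by $-2$ otherwise. Each change dominates an independent copy of the following variable $Y$. For $1\le j\le j_0$ it equals $j-2$ with probability $j(\pi_j-2c)^+/\mu$, and otherwise it equals $-2$. By (A1), $\mathbb EY>0$ when $j_0$ is large and then $c$ is small.

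By the strong law, there is $s_0\ge1$ such that, with probability as close to one as we like, the sum of the first $s$ copies is at least $s\,\mathbb EY/2$ for all $s\ge s_0$. The node $v_i$ is infected at some step $s\ge i-1$. If $s_0\le s\le cn$, we get $S_i\ge i\,\mathbb EY/4$. If $s<s_0$, then $S_i\ge1\ge i/s_0$, because the diffusion continues.

For later steps we use [14, Lemmas 5.1, 5.2, 5.5 and Remark 2.7]. Let $g$ be the generating function of $\pi$, and put $x=\sqrt{1-2s/\ell}$. Those results show that w.h.p., uniformly over the steps $s$ of the exploration, the numbers of infected nodes and active half-edges are
$$n(1-g(x))+o(n)\qquad\text{and}\qquad n(\mu x^2-xg'(x))+o(n).$$
They also show that $\mu x^2-xg'(x)>0$ on $(\xi,1)$, where $\gamma=1-g(\xi)$. The choice of starting node affects only $o(n)$ half-edges. If $s>cn$ and at most $(1-\eta)\gamma n$ nodes are infected, then $x$ lies in a fixed compact subset of $(\xi,1)$. There are then $\Omega(n)$ active half-edges, which gives the rest of (4).

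Let $\mathcal E$ be the intersection of $\mathcal E^*$ with two w.h.p. events: the event in (1), and the event that the outbreak has $(1+o(1))N$ nodes. By (1), $\mathbb P[\mathcal E]\ge1-\eta-o(1)$. Also by (1), it suffices to prove (2) and (3) under $\mathbb P^*$ on $\mathcal E^*$.

*Revealing the tree backwards.* Condition on the indices of the origins and on the *record*, which lists the node infected at each step, if any. The record determines every $D_i$ and $S_i$, and hence $\mathcal E^*$. The law of the outcome of a step does not depend on which half-edges are active, only on their number and on the uninfected nodes. Given the record, each step therefore removes one uniform active half-edge or a uniform pair of them.

Let $\tau_i$ be the forest that $\tau$ induces on $V_{N'}\setminus V_i$. Each tree of $\tau_i$ hangs from its own half-edge among the $S_i$ that are active after the $i$th infection. Permuting these half-edges preserves the law of the later steps and does not change $\tau_i$. Consequently:

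> **(∗)** Given $\tau_i$ and the history up to the $i$th infection, the trees of $\tau_i$ are assigned to the $S_i$ half-edges by a uniform injection.

For $i\ge2$ put $p_i=(D_i-1)/S_i$. Given $\tau_i$, each of its trees is attached to $v_i$ with probability $p_i$. If one specified tree is attached, any other is attached with probability at most $p_i$. Summing over dyadic blocks and using (4), with all indices at most $N'$, we obtain
$$\sum_{b<i\le a}p_i\le2\Lambda^2\big(1+\log_2(a/b)\big),\qquad\sum_{i>a}p_i^{1+\zeta}\le Ca^{-\zeta}.\tag{5}$$

*Proof of (2).* Fix an origin $v_j$ and reveal the forests $\tau_i$ in decreasing order of $i$. By (∗), the events that $v_i$ is an ancestor of $v_j$, for $2\le i<j$, are independent with probabilities $p_i$. Let $W$ be the number of such ancestors in $V_a\setminus V_b$. By (5),
$$\mathbb E\,2^W\le\exp\Big(\sum_{b<i\le a}p_i\Big)\le C(a/b)^\kappa,\qquad\kappa=3\Lambda^2.$$
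An origin counted by $\mathrm{Slow}(b,a,r)$ has $W\ge r$. Markov's inequality gives (2).

*Proof of (3).* Let $X_T$ be the number of origins in a tree $T$ of $\tau_i$, and put $\Phi_i=\sum_TX_T^{1+\zeta}$, so that $\Phi_{N'}=0$. Let $o_i$ be the number of origins equal to $v_i$, and let $I_T$ indicate that $T$ is attached to $v_i$. The tree of $\tau_{i-1}$ containing $v_i$ has $Z=o_i+\sum_TI_TX_T$ origins. Since $Z^\zeta\le X_T^\zeta+(Z-X_T)^\zeta$ when $I_T=1$,
$$\Phi_{i-1}-\Phi_i\le o_iZ^\zeta+\sum_TI_TX_T(Z-X_T)^\zeta.$$

Given $\tau_i$, both $\mathbb EZ$ and $\mathbb E[Z-X_T\mid I_T=1]$ are at most $o_i+p_im$. By Jensen's inequality, the conditional mean of the right side is at most
$$(o_i+p_im)^{1+\zeta}\le2o_i^2+2(p_im)^{1+\zeta}.$$
Now sum over $i>a$ and average over the indices of the origins. Since $\mathbb E\sum_io_i^2\le m+m^2/N'\le2m$, (5) gives
$$\mathbb E\,\Phi_{\lfloor a\rfloor}\le C\big(m+m^{1+\zeta}a^{-\zeta}\big)\tag{6}$$
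for $a\le N'$ and every record in $\mathcal E^*$. For larger $a$ the load is zero.

The origins below a node outside $V_a$ lie in a single tree of $\tau_{\lfloor a\rfloor}$. Hölder's inequality therefore gives $\mathrm{Load}(a,y)\le y^\beta\,\Phi_{\lfloor a\rfloor}^{1/(1+\zeta)}$. Then (3) follows from (6) and Jensen's inequality. ∎

#### 3) Following the tokens

Take $c_0$ from Lemma 1 and $\kappa$ from Lemma 3, and set
$$\theta=\frac{c_0\log2}{4\kappa+1}.$$
In the notation of Step 3, this gives
$$\omega^{4\kappa}2^{-r}\le2/\omega\qquad\text{and}\qquad r\le(c_0/\theta)\log\omega.\tag{7}$$

The reported snapshot differs from the infected set in at most $k\le\varepsilon N$ nodes. On $\mathcal E$, the uniform laws on the reported snapshot and on $V_{N'}$ are therefore within total variation distance $\eta+2\varepsilon+o(1)$. This is at most $2\eta$ for small $\varepsilon$ and large $n$. Given the diffusion and the reported snapshot, couple each token independently with a uniform node of $V_{N'}$, so that the token starts there with probability at least $1-2\eta$. These nodes have the law required of the origins in Lemma 3.

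Call a token *faithful* if it started at its origin and has moved only along true parent pointers. A faithful token is *$a$-good* if it lies in $V_a$, and *settled* if its depth in $\tau$ is at most $R$.

**Lemma 4.** *Choose $M_0$ large, then the integer $C_1$ large, and then $\varepsilon$ small. Against any adversary with $k\le\varepsilon N$, with probability at least $1-6\sqrt\eta-o(1)$, all but $\sqrt\eta\,m$ tokens are settled after Step 3. Moreover, at most $2\eta m$ tokens ever leave any given node.*

*Proof.* We bound the expected number of tokens lost at each stage, on $\mathcal E$ and the event of Lemma 1. Placement loses at most $2\eta m$ on average.

*Tracing.* Call a node *exceptional* if it is the source, a member of the coalition, or a node whose pointer was deleted. Cycles of recorded pointers are disjoint and each contains a member. So there are at most $2k+1$ exceptional nodes, and at most $(2k+1)M_0$ tokens lie in light piles on them.

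Every other token that started at its origin stays faithful. It ends either in a heavy pile or on a node that was never asked. In the second case it has made at least $h$ steps. There are at most $m/M_0$ heavy piles. Hence the number of correctly placed tokens that are not $m$-good after Step 2 is at most
$$(2k+1)M_0+\mathrm{Load}(m,m/M_0)+\mathrm{Slow}(m,N,h).$$
By (3), the second term has mean at most $2CmM_0^{-\beta}\le\eta m$ for large $M_0$. The first is at most $\eta m$ once $C_1\ge3M_0/\eta$. By (2), the third has mean at most $Cm^2/N\le CC_1\varepsilon m$.

*One round of contraction.* Always $a\le m\le C_1\varepsilon n$, so $\omega\ge(C_1\varepsilon)^{-\theta}$ is as large as we like. Put $b=a/\omega^4\ge1$. Let $F$ be the forest with roots $V_b$ that consists of all infected nodes with at most $r$ ancestors outside $V_b$, each non-root keeping its true parent. It has height at most $r$. We follow the tokens that are $a$-good at the start of the round.

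1. All but $\mathrm{Slow}(b,a,r)$ of them lie in $F$. By (2) and (7), this loss has mean at most $2Cm/\omega$.

2. The forest $F$ is covered by at most $b$ balls of radius $r$. After the hubs are chosen, each ball holds fewer than $m\omega^3/a$ unmarked tokens. So all but $m/\omega$ of the tokens in $F$ are marked, and marked tokens lie in $F'$.

3. There are at most $a/\omega^3$ hubs, so $F$ and $F'$ have $t\le2a/\omega^3$ trees in total. For small $\varepsilon$, (7) shows that Lemma 2 applies. It excludes at most $8ra/\omega^3$ common nodes, and their light piles hold at most $8rm/\omega$ tokens. Every other token under consideration moves along pointers shared by $F$ and $F'$. It stays faithful and ends in a heavy pile.

4. There are at most $a/\omega^2$ heavy piles. Those outside $V_{a/\omega}$ hold at most $\mathrm{Load}(a/\omega,a/\omega^2)$ faithful tokens. By (3) and $a\le m$, this loss has mean at most $2Cm\omega^{-\beta}$.

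The remaining tokens are $(a/\omega)$-good. Since $\beta\le1/2$, (7) shows that the round loses $O(m\omega^{-\beta})$ tokens on average. The implied constant does not depend on $\varepsilon$.

*After the last round.* When the loop ends, $1\le a<\omega^4$. All but $\mathrm{Slow}(1,a,r)$ of the $a$-good tokens have depth at most $r\le R$. By (2) and (7), this loss has mean at most $2Cm/\omega$.

Each round replaces $\omega$ by $\omega^{1+\theta}$. The sum of $\omega^{-\beta}$ over all values taken by $\omega$ therefore tends to zero with $\varepsilon$. For small $\varepsilon$, the total expected loss is at most $5\eta m$. Markov's inequality gives the first claim.

For the second claim, the threshold in a round is $m\omega^2/a\le m/\omega^2$. The thresholds of all calls to Push thus sum to at most $M_0+m\sum\omega^{-2}\le2\eta m$. ∎

#### 4) Completing the proof

Suppose that the conclusions of Lemmas 1 and 4 hold. At least $3m/4$ tokens are settled, and they lie in $B(v_1,R)$. So Step 4 finds a node $z$, and $B(z,R)$ meets $B(v_1,R)$. It follows that
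$$B(v_1,R)\subseteq B(z,3R)\subseteq B(v_1,5R),$$
and $H$ is a tree.

Root $H$ at $v_1$. Let $m_H$ be the number of tokens in $H$, and let $n_u$ be the number in the subtree of $u$. The $\tau$-path from a settled token to $v_1$ lies in $H$. Hence a settled token is counted by $n_u$ exactly when its position descends from $u$ in $\tau$.

Let $\hat v$ maximize $\varphi$. If $\hat v\ne v_1$, comparison with its parent in $H$ gives $n_{\hat v}\ge m_H/2\ge3m/8$. At least $m/8$ of these tokens are settled, so at least $m/8$ origins descend from $\hat v$. For a constant $a_*\ge1$, the event $\hat v\notin V_{a_*}$ thus implies $\mathrm{Load}(a_*,1)\ge m/8$. By (3), on $\mathcal E$ this has probability at most $8C(m^{-\beta}+a_*^{-\beta})$. That is below $\eta$ when $a_*$ and $C_1$ are large.

If $\hat v\in V_{a_*}$, then $v_1\in B(\hat v,a_*)\subseteq B(v_1,2a_*)$. By Lemma 1, we can choose $L$ so that the last ball has at most $L$ nodes with probability at least $1-\eta-o(1)$. The list then contains $v_1$.

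The total failure probability is at most $9\sqrt\eta+o(1)$, which is below $\delta$ for small $\eta$ and large $n$. The algorithm asks at most $mh=O(k\log(N/k))$ queries. Step 3 has $O(\log\log n)$ rounds, and every step takes polynomial time. ∎

*Remark.* If $N/n$ is small enough, one can take $m=N'$ and omit Step 2. Correctly placed tokens are then $m$-good from the start, and $\omega$ is large. The rest of the proof is unchanged, so no queries are needed.

*Proof of Corollary 1.* Run the algorithm for coalition size $2k+1$ and error $\delta/2$. Repeat each query $J$ times and record the neighbor named most often. For $J$ independent samples, the Dvoretzky–Kiefer–Wolfowitz inequality bounds by $2e^{-2Jx^2}$ the probability that their empirical distribution function deviates anywhere by $x$ or more. Take $x=\sigma/4$. An infected non-member other than the source then gets a wrong pointer with probability at most $2e^{-J\sigma^2/8}$.

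Only $O(k\log(N/k))$ nodes are asked. So some $J=O(\log\log(N/k))$ makes the expected number of wrong pointers at most $\delta k/2$. With probability at least $1-\delta/2$ there are at most $k$ of them. Count those nodes and the source as members. ∎

### C. Proof of Theorem 3

We begin with two observations. First, the factors defining $\Psi$ are nonincreasing along every path from $v_1$. The nodes with $\Psi\ge1$, together with $v_1$, therefore form a connected set. It follows that the event defining $P_d(L)$ is unchanged if we count only nodes within distance $L$ of $v_1$. The same holds with $\varphi(w)/\varphi(v_1)$ in place of $\Psi(w)$.

Second, $\mathbb P[\Psi(w)=1]=0$ for $w\ne v_1$. Indeed, given the values at the proper ancestors of $w$, the variable $x_w$ has a density, and $\Psi(w)$ is strictly increasing in it.

*Part (a).* Fix $t$. For large $n$, the adversary recruits $V_t$, leaves the snapshot unchanged, and has every member claim to be the source. By the Markov property, everything the querier sees is conditionally independent of $v_1$ given $G$ and $V_t$. The querier can thus do no better than an observer who knows $G$ and $V_t$.

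By Lemma 1, $V_t$ induces a tree w.h.p. Each possible infection order of that tree has probability $\prod_{i<t}((d-2)i+2)^{-1}$, given its first node. The posterior of the source is therefore proportional to rumor centrality, as in [2], and the best list consists of $L$ most central nodes.

That list contains $v_1$ only if fewer than $L$ nodes within distance $L$ are strictly more central. As $n\to\infty$, the probability of this event tends to its value on the infinite tree. As $t\to\infty$, that value tends to $P_d(L)$ by the two observations.

*Part (b).* We use the notation of Section VI-B with $\zeta=1$, and fix a large $t$. W.h.p. $B(v_1,t)$ induces a tree. In that case we can couple the first $t$ infections with a diffusion on the infinite tree, which defines the limits $x_u$. No half-edge is discarded before the $t$th infection, so the active half-edges at that moment correspond to the boundary edges of $V_t$.

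For $u\in V_t\setminus\{v_1\}$, let $\rho_u$ be the fraction of these half-edges that belong to descendants of $u$. If $u$ has $j$ descendants in $V_t$, then
$$\rho_u=\frac{(d-2)j+1}{(d-2)t+2}.$$
Let $U=B(v_1,L)\setminus\{v_1\}$. For large $t$, with probability at least $1-\eta-o(1)$, we have $U\subseteq V_t$ and $|\rho_u-x_u|\le\eta$ for all $u\in U$.

Let $X_u$ be the number of origins that descend from $u$. Apply (∗) with $i=t$ under $\mathbb P^*$. Each tree of $\tau_t$ is attached below $u$ with probability $\rho_u$, and these events are pairwise negatively correlated. So $X_u$ has conditional variance at most $\Phi_t$. Its conditional mean differs from $m\rho_u$ by at most the number of origins in $V_t$. By (1) and (6), for any such $u$ chosen according to the first $t$ infections,
$$\mathbb E\big[\,|X_u/m-\rho_u|\,;\mathcal E\big]\le C\big(m^{-1/2}+t^{-1/2}+t/N'\big).$$
Here $C$ does not depend on $t$ or $m$. We can therefore choose $t$ and $C_1$ so large that, on $\mathcal E$ and outside a further event of probability $\eta+o(1)$, we have $|X_u/m-\rho_u|\le\eta$ for all $u\in U$.

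A settled token is counted by $n_u$ exactly when its origin descends from $u$ and it has never left $u$. On the event of Lemma 4, this gives
$$|n_u-X_u|\le(\sqrt\eta+2\eta)m\qquad\text{and}\qquad m-m_H\le\sqrt\eta\,m.$$
Put $\hat x_u=(1+n_u)/(2+m_H)$. Combining the estimates, with probability at least $1-O(\sqrt\eta)-o(1)$,
$$|\hat x_u-x_u|=O(\sqrt\eta)\qquad\text{for all }u\in U,$$
where the implied constants are absolute.

By definition, $\varphi(w)/\varphi(v_1)$ is the product $\Psi(w)$ with $\hat x_u$ in place of $x_u$. The event defining $P_d(L)$ is an open set of vectors $(x_u)_{u\in U}\in(0,1)^U$. As $\eta\to0$, the probability that this event occurs and survives every perturbation of size $O(\sqrt\eta)$ therefore tends to $P_d(L)$. When it does, the first observation shows that fewer than $L$ other nodes have a score at least $\varphi(v_1)$. The list then contains $v_1$. Choosing $\eta$ small completes the proof. ∎

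## VII. Conclusion

We studied id/dir querying when the untruthful respondents form a coalition. For SI diffusion on supercritical random graphs with a bounded degree moment of order above two, a constant-size list of candidates survives a small constant fraction of adaptive liars. A budget of $O(k\log(N/k))$ suffices to find it. On regular graphs, the optimal detection probability for $1\ll k\ll N$ is the classical value for the infinite tree.

Three questions remain. For completed outbreaks, the necessary and sufficient budgets differ by a factor of up to $O(\log(N/k))$. The tolerated fraction $\varepsilon$ depends on $\delta$, and we have not tried to optimize it. Finally, the proof does not cover degree distributions with infinite variance, where the counting argument of Lemma 1 breaks down.
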